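# Overlearning and the limits of noiseless saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian models of kernel regression predict that, for eigenvalues $\lambda_l\asymp l^{-\nu}$ and noiseless observations, the generalization error saturates at $N^{-2\nu}$, however smooth the target is. On a lattice, Velikanov, Panov and Yarotsky found that even the optimal spectral algorithm saturates at this rate, and that *overlearning* the data improves only the constant. We determine the extreme values of the saturation exponent for i.i.d. inputs and kernels whose eigenfunctions are evenly spread, with no assumption of independence or concentration of the features. (i) For algorithms that do not overlearn, the largest possible exponent is $\max(2\nu,4\nu-4)$. The Gaussian exponent is therefore universal for these algorithms exactly when $\nu\le2$. (ii) For all spectral algorithms, the largest possible exponent is $4\nu-2$. It is approached by a smoothed negative ridge on a translation-invariant kernel, so for every $\nu>1$ overlearning can change the scaling law itself. (iii) The point where uniform overlearning starts to improve on interpolation does not depend on the eigenfunctions or on the inputs.

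## 1 Introduction

Consider learning a target $f^*$ from exact observations $y_i=f^*(x_i)$, $i\le N$, with a kernel $K$. Let $\lambda_l$ be the eigenvalues of $K$ and $c_l$ the coefficients of $f^*$. For Gaussian features, the error of kernel ridge regression (KRR) with ridge $\eta$ is asymptotically

$$
\frac12\frac{\partial\eta_{\rm eff}}{\partial\eta}\sum_l\frac{\eta_{\rm eff}^2c_l^2}{(\eta_{\rm eff}+\lambda_l)^2},\qquad 1=\frac{\eta}{\eta_{\rm eff}}+\frac1N\sum_l\frac{\lambda_l}{\lambda_l+\eta_{\rm eff}} \tag{1}
$$

(Bordelon et al., 2020; Jacot et al., 2020; Cui et al., 2021). Under the power laws

$$
\lambda_l\asymp l^{-\nu}\ \ (\nu>1),\qquad c_l^2\asymp l^{-\kappa-1}, \tag{2}
$$

the effective ridge $\eta_{\rm eff}$ is at least of order $N^{-\nu}$. The best rate is then $N^{-\min(\kappa,2\nu)}$, which *saturates* at $\kappa=2\nu$.

Velikanov, Panov and Yarotsky (2024) asked whether another algorithm can remove this saturation. They described spectral algorithms by a profile $h(\lambda)$ and solved a Circle model with equispaced inputs. There the optimal profile still saturates at $2\nu$. It overlearns, meaning $h>1$, when $\kappa>\nu-1$, but the gain is a constant factor. They concluded that noiseless saturation belongs to the kernel and the data rather than to the algorithm, and they asked whether the transition at $\kappa=\nu-1$ persists in other models.

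For general kernels, mostly upper bounds are known. Formula (1) is proved under concentration of quadratic forms in the features (Misiakiewicz and Saeed, 2024). Under weaker assumptions, the rate $N^{-2\nu+o(1)}$ is attainable (Li et al., 2023; Barzilai and Shamir, 2024). The matching lower bounds that we know of need more structure, such as a ridge well above $N^{-\nu}$ (Li et al., 2023), independent features (Cheng et al., 2024), or a Sobolev kernel (Wenzel, 2026). Related lower bounds for quadrature let the target depend on $N$ (Bach, 2017) or use multiplicative structure of the kernel (Krieg and Vybíral, 2023). Benefits of negative regularization have been studied in high-dimensional linear regression (Wu and Xu, 2020; Tsigler and Bartlett, 2023; Freeman, 2025; Zhao, 2026).

*Our contribution* is summarized in Table 1 and has three parts.

**Saturation is a general phenomenon.** In Section 3 we bound the error from below for every bounded kernel, every input distribution and every fixed smooth target. For regular kernels with $\nu<2$, this gives the lower bound $cN^{-2\nu}$ for all algorithms with $h\le1$, under arbitrary tuning.

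**Its exponent depends on the eigenfunctions and on the algorithm.** In Section 4 we show that these bounds are sharp. We construct a kernel on which overlearning beats $N^{-2\nu}$ by a power of $N$ for every power-law target with $\kappa>2\nu$. If $\nu>2$, plain interpolation does so as well.

**The overlearning transition is universal.** In Section 5 we show that, for targets with random signs, interpolation is optimal exactly at $\kappa=\nu-1$, at every finite $N$.

| Saturation exponent | Algorithms with $h\le1$ | All spectral algorithms |
|---|---|---|
| Circle model (Velikanov et al., 2024) | $2\nu$ | $2\nu$ |
| Minimum over regular kernels | $2\nu$ | $2\nu$ |
| Maximum over regular kernels, $\nu\le2$ | $2\nu$ | $4\nu-2$ |
| Maximum over regular kernels, $\nu>2$ | $4\nu-4$ | $4\nu-2$ |

*Table 1. The best exponent in $L\approx N^{-\#}$ available to a nonzero smooth target. The last three rows are Theorem 1.*

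## 2 Setting

**Kernel and target.** The inputs $x_i$ are i.i.d., and $\|\cdot\|$ is the $L^2$ norm of their distribution. We assume that

$$
K(x,x')=\sum_{l\ge1}\lambda_l\phi_l(x)\phi_l(x'),\qquad R^2=\sup_xK(x,x)<\infty,
$$

with real orthonormal $\phi_l$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Let $T$ be the integral operator of $K$ and $\mathcal H$ its reproducing kernel Hilbert space, so that $\|g\|=\|T^{1/2}g\|_{\mathcal H}$. The target $f^*=\sum_l c_l\phi_l$ is *smooth* if $f^*=Tu$ with $\|u\|^2=\sum_l c_l^2/\lambda_l^2<\infty$. Under (2), this is the saturated phase $\kappa>2\nu$.

**Spectral algorithms.** Let $\mathbf K=(K(x_i,x_j))_{ij}$ and $\mathbf k(x)=(K(x,x_i))_i$. A profile $h$ with $h(0)=0$ defines

$$
\widehat f(x)=\mathbf k(x)^T\mathbf K^{+}h(\mathbf K/N)\,\mathbf y,\qquad L_N[h]=\tfrac12\mathbb E\|\widehat f-f^*\|^2 .
$$

If $f^*\in\mathcal H$, then $\widehat f=h(\widehat T)f^*$, where $\widehat T=\frac1N\sum_iK(x_i,\cdot)\otimes K(x_i,\cdot)$ acts on $\mathcal H$. We write $Q$ for the orthogonal projection in $\mathcal H$ onto $\ker\widehat T$, the functions that vanish on the sample.

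An algorithm *does not overlearn* if $h\le1$. This covers interpolation ($h=1$ on $(0,\infty)$), KRR with $\eta\ge0$, spectral cut-off, gradient flow, and gradient descent with steps at most $1/\|\widehat T\|$.

**Regular kernels.** We call $K$ *regular* if $\lambda_l\asymp l^{-\nu}$ and there are $b_1,b_2>0$ and $m_0$ such that

$$
b_1m\le\sum_{l\le m}\phi_l(x)^2\le b_2m\qquad\text{for all }x\text{ and all }m\ge m_0. \tag{3}
$$

Condition (3) holds for translation-invariant kernels on compact abelian groups with uniform inputs. It also holds for Sobolev kernels on bounded Lipschitz domains with an input density bounded above and below (Section A.4). Some lower bound of this kind is needed for saturation: if $x_0$ is an atom, interpolation learns $K(x_0,\cdot)$ exponentially fast.

**Saturation exponents.** Define

$$
\theta(K)=\sup_{f^*\ne0\text{ smooth}}\ \liminf_{N\to\infty}\frac{-\log\inf_hL_N[h]}{\log N},
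$$

where the infimum is over deterministic profiles. Define $\theta_{\le}(K)$ in the same way, with the infimum restricted to $h\le1$.

**Theorem 1.** *For every $\nu>1$ and every regular kernel,*

$$
2\nu\le\theta_\le(K)\le\max(2\nu,4\nu-4),\qquad 2\nu\le\theta(K)\le4\nu-2 .
$$

*Each of the four bounds is attained by a translation-invariant kernel on the infinite hypercube, with uniform inputs and eigenfunctions taking values $\pm1$.*

The bounds $\theta\ge\theta_\le\ge2\nu$ are known, and Section A.4 recalls the proof. The upper bounds follow from Theorem 3. Attainment follows from Proposition 1 and Theorem 4.

## 3 Lower bounds for general kernels

Let $\mathbf K_n$ be the kernel matrix of $n$ i.i.d. inputs, and let $\mathbf K_n^{(2)}$ be the matrix of the kernel $\sum_l\lambda_l^2\phi_l(x)\phi_l(x')$. Put

$$
\widehat\eta_n=\frac1{\operatorname{Tr}\mathbf K_n^{-1}},\qquad \widehat\eta^{(2)}_n=\frac1{\operatorname{Tr}(\mathbf K^{(2)}_n)^{-1}},
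$$

with value $0$ for a singular matrix. For Gaussian features, $\widehat\eta_N$ is the empirical counterpart of $\eta_{\rm eff}$ at $\eta=0$ (Jacot et al., 2020), and (1) gives an error of order $\eta_{\rm eff}^2$ for smooth targets. As a lower bound, this relation needs no Gaussian assumption.

**Theorem 2** (proof in Section A.2). *Let $K$ be any bounded kernel and $N\ge1$.*

*(a) If $f^*=Tu\neq0$, then every profile $h\le1$, even one chosen using the data and the target, satisfies*

$$
L_N[h]\ge\frac{\|f^*\|_{\mathcal H}^4}{32R^4\|u\|^2}\,\big(\mathbb E\,\widehat\eta_{2N}\big)^2 .
$$

*(b) For every $f^*\in L^2$, every estimator of the form $\widehat f=\sum_i\alpha_iK(x_i,\cdot)$ satisfies*

$$
\tfrac12\mathbb E\|\widehat f-f^*\|^2\ge\frac{\|f^*\|^2}{8\lambda_1R^2}\,\mathbb E\,\widehat\eta^{(2)}_{2N}.
$$

A few very small eigenvalues of $\mathbf K$ can make $\widehat\eta_N$ much smaller than its Gaussian value. Condition (3) limits how far this can go.

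**Theorem 3** (proof in Section A.3). *Let $K$ be bounded, let $\lambda_l\asymp l^{-\nu}$, and assume the lower bound in (3). For each nonzero smooth target there is $c>0$ such that, for all large $N$ and all $h\le1$,*

$$
L_N[h]\ge c\begin{cases}N^{-2\nu},&\nu<2,\\ N^{-4}\log^{-2}N,&\nu=2,\\ N^{-(4\nu-4)},&\nu>2.\end{cases}
$$

*For each nonzero target in $L^2$ there is $c>0$ such that, for all large $N$, every estimator $\sum_i\alpha_iK(x_i,\cdot)$ has error at least $cN^{-(4\nu-2)}$.*

## 4 Learning beyond the Gaussian rate

### 4.1 The effect of one close pair

A sample of size $N$ contains about $N^2$ pairs. It therefore has two inputs that agree at resolution $N^{-2}$, far below the typical spacing. Subtracting their kernel sections can cancel the high frequencies while keeping a low one. Close pairs are used in a similar way by difference-based estimators in statistics (Yatchew, 1997; Shen et al., 2020).

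For uniform $z\in\{\pm1\}^{\mathbb N}$ and an independent sign $s$, write $z_{\le k}=(z_1,\dots,z_k)$ and define

$$
K_{\rm tree}(z,z')=\sum_{k\ge0}2^{(1-\nu)k}\,\mathbf 1[z_{\le k}=z'_{\le k}],\qquad K_{\rm pair}\big((z,s),(z',s')\big)=K_{\rm tree}(z,z')+ss'.
$$

**Proposition 1** (proof in Section B). *Both kernels are regular.*

*(a) $\theta(K_{\rm tree})=\theta_\le(K_{\rm tree})=2\nu$.*

*(b) For $K_{\rm pair}$ and $f^*(z,s)=s$, interpolation has error $O(N^{-(4\nu-4)})$. A combination of two kernel sections has error $O(N^{-(4\nu-2)})$.*

Thus the bounds $N^{-(4\nu-4)}$ and $N^{-(4\nu-2)}$ of Theorem 3 are sharp up to constants.

The effect also occurs for Euclidean kernels. Replace $K_{\rm tree}$ in $K_{\rm pair}$ by the Circle kernel $\sum_{l\in\mathbb Z}(|l|+1)^{-\nu}e^{\mathrm il(z-z')}$, with i.i.d. uniform $z$. For $2<\nu<3$, interpolation then learns $s$ with error at most $N^{-(3\nu-2)+o(1)}$, which is below $N^{-2\nu}$ (Section B).

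### 4.2 All smooth targets, by overlearning

Proposition 1 concerns one special target, and its two-point estimator is not given by a deterministic profile. We now remove both restrictions.

Let $x=(z,s)$ consist of independent uniform signs $z_1,z_2,\dots$ and $s_0,s_1,\dots$. Put $j(k)=\lfloor\sqrt k\rfloor$. *Level* $k\ge0$ consists of the $2^k$ characters

$$
s_{j(k)}\,z_{k+1}\prod_{i\in A}z_i,\qquad A\subseteq\{1,\dots,k\}.
$$

We enumerate them as $\phi_l$, $2^k\le l<2^{k+1}$, and give them the eigenvalue $a_k2^{-\nu k}$, where $a_k\in[1,2]$. The resulting kernel is regular and translation-invariant. With $\tau_k=a_k2^{(1-\nu)k}$, it equals

$$
K=\sum_{k\ge0}K_k,\qquad K_k(x,x')=\tau_k\,s_{j(k)}s'_{j(k)}\,z_{k+1}z'_{k+1}\,\mathbf 1[z_{\le k}=z'_{\le k}]. \tag{4}
$$

Our algorithm is KRR with the negative ridge $-\eta$, with its pole smoothed at scale $\delta$:

$$
h_{\eta,\delta}(\lambda)=\frac{\lambda(\lambda-\eta)}{(\lambda-\eta)^2+\delta^2}. \tag{5}
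$$

It overlearns at every $\lambda>\eta+\delta^2/\eta$.

**Theorem 4** (proof in Section C). *Let $K$ be the kernel (4). Fix $\kappa>2\nu$, and consider any target with $c_l^2=O(l^{-\kappa-1})$.*

*(a) For almost every sequence $(a_k)$ under the product Lebesgue measure, there are $\eta_N,\delta_N>0$, depending only on $K,\kappa,N$, such that*

$$
L_N[h_{\eta_N,\delta_N}]\le N^{-2\nu-(2\nu-2)\beta+o(1)},\qquad \beta=\frac{\kappa-2\nu}{\kappa+2\nu},
$$

*as $N\to\infty$ outside a set of density zero. If $\kappa>2\nu+2$, another choice of $\eta_N,\delta_N$ gives this bound for all $N$, with $\beta=\frac{\kappa-2\nu-2}{\kappa+2\nu}$.*

*(b) If $\nu>2$, then for every sequence $(a_k)$ interpolation has error at most $N^{-\min(\kappa,3\nu-2)+o(1)}$.*

Apply the second statement of (a) to $f^*=\phi_1$ and all large integers $\kappa$. Since $\beta\to1$, we get $\theta(K)=4\nu-2$ for almost every $(a_k)$. This completes the proof of Theorem 1.

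Theorems 3 and 4 together separate the two classes of algorithms on one kernel and one target. For every $\nu>1$ and all sufficiently large $\kappa$, the profile (5) beats every algorithm with $h\le1$ by a power of $N$. For $\nu\le2$ this holds throughout the phase $\kappa>2\nu$, along sample sizes of density one.

The ridge in Theorem 4 lies inside the empirical spectrum. Differences of close pairs are exact eigenvectors of the kernel matrix once a block of low frequencies is removed. We place the pole at their common eigenvalue, which concentrates the weights $\alpha_i$ on these pairs.

## 5 The overlearning transition

The size of the gain from overlearning depends on the eigenfunctions. The point at which it begins does not, in the following sense.

**Proposition 2** (proof in Section D). *Let $\lambda_l=l^{-\nu}$ and $c_l=\pm l^{-(\kappa+1)/2}$, with $\kappa>0$ and independent uniform signs. Let the orthonormal eigenfunctions be arbitrary. Fix any inputs for which $\mathbf K$ is invertible, $\sum_lc_l^2\phi_l(x_i)^2<\infty$ for each $i$, and $\phi_l(x_1)\ne0$ for infinitely many $l$. Average the error over the signs.*

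- *If $\kappa<\nu-1$, a constant profile $h<1$ strictly improves on interpolation.*
- *If $\kappa=\nu-1$, interpolation is optimal among all spectral algorithms.*
- *If $\kappa>\nu-1$, a constant profile $h>1$ strictly improves on interpolation.*

The quantity that decides the sign is the alignment of $c_l^2/\lambda_l$ with $\lambda_l$, as in the asymptotic analysis of Wu and Xu (2020). Scalar inflation of the interpolator was studied for linear models by Freeman (2025).

## 6 Discussion

Every regular kernel saturates, in agreement with the conclusion of Velikanov et al. (2024). The exponent $2\nu$, however, is guaranteed only when $\nu\le2$ and the algorithm does not overlearn. Dropping either condition allows rare close pairs to set the rate. Such pairs involve a vanishing fraction of the sample, so they are invisible in the limiting eigenvalue distribution behind (1).

Several questions remain. Theorem 4 gives the sharp exponent as $\kappa\to\infty$, but we do not know the optimal exponent for the kernel (4) at a fixed $\kappa$. We attain $4\nu-4$ for one target, while for all power-law targets we reach only $3\nu-2$. The profile (5) is finely tuned to the kernel, and we make no claim about its behavior under label noise. Finally, Proposition 2 does not determine the sign of $h-1$ for the optimal profile at each individual eigenvalue.

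## References

F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.

D. Barzilai, O. Shamir (2024). Generalization in kernel regression under realistic assumptions. *ICML*.

B. Bordelon, A. Canatar, C. Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*.

T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius (2024). A comprehensive analysis on the learning curve in kernel ridge regression. *NeurIPS*.

H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová (2021). Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*.

J. Freeman (2025). Shrinkage to infinity: reducing test error by inflating the minimum norm interpolator in linear models. Preprint.

A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel (2020). Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*.

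D. Krieg, J. Vybíral (2023). New lower bounds for the integration of periodic functions. *J. Fourier Anal. Appl.* 29.

Y. Li, H. Zhang, Q. Lin (2023). On the asymptotic learning curves of kernel ridge regression under power-law decay. *NeurIPS*.

T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Y. Shen, C. Gao, D. Witten, F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

A. Tsigler, P. L. Bartlett (2023). Benign overfitting in ridge regression. *JMLR* 24.

M. Velikanov, M. Panov, D. Yarotsky (2024). Generalization error of spectral algorithms. *ICLR*. arXiv:2403.11696.

F. Wegner (1981). Bounds on the density of states in disordered systems. *Z. Phys. B* 44.

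T. Wenzel (2026). Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

D. Wu, J. Xu (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*.

A. Yatchew (1997). An elementary estimator of the partial linear model. *Economics Letters* 57.

P. Zhao (2026). Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474.

## A General kernels

Throughout the appendix, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants independent of $N$.

### A.1 Distance to a random span

**Lemma 1.** *Let $v_1,v_2,\dots$ be i.i.d. vectors of norm at most $\rho$ in a Hilbert space. Let $\mathbf G_n$ be the Gram matrix of the first $n$ vectors, and put $\gamma_n=1/\operatorname{Tr}\mathbf G_n^{-1}$, or $0$ if $\mathbf G_n$ is singular. Then every vector $f$ satisfies*

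$$
\mathbb E\operatorname{dist}^2\big(f,\operatorname{span}(v_1,\dots,v_N)\big)\ge\frac{\|f\|^2}{4\rho^2}\,\mathbb E\gamma_{2N}.
$$

*Proof.* Let $d$ be the distance from $f$ to the span of $v_1,\dots,v_n$, and let $d_{-i}$ be the distance with $v_i$ removed. Let $\sigma_i$ be the distance from $v_i$ to the span of the other $n-1$ vectors.

Suppose that $\mathbf G_n$ is invertible. Then $(\mathbf G_n^{-1})_{ii}=\sigma_i^{-2}$, so $\gamma_n\le\rho^2/n$ and $\gamma_n$ is nonincreasing in $n$. Write the projection of $f$ on the span as $\sum_i\alpha_iv_i$. Pythagoras' theorem gives the classical leave-one-out identity $d_{-i}^2-d^2=\alpha_i^2\sigma_i^2$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|f\|^2-d^2\le\rho^2\Big(\sum_i|\alpha_i|\Big)^2\le\frac{\rho^2}{\gamma_n}\sum_i\alpha_i^2\sigma_i^2 .
$$

Hence

$$
\sum_{i\le n}(d_{-i}^2-d^2)\ge\frac{\gamma_n\|f\|^2}{\rho^2}-\frac{d^2}n .
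$$

This also holds when $\mathbf G_n$ is singular, since the left side is nonnegative.

Put $D_n=\mathbb Ed^2$, which is nonincreasing in $n$. By exchangeability,

$$
D_{n-1}-D_n\ge\frac{\|f\|^2\,\mathbb E\gamma_n}{n\rho^2}-\frac{D_n}{n^2}.
$$

Summing over $N<n\le2N$ gives $D_N\ge\|f\|^2\mathbb E\gamma_{2N}/(2\rho^2)-D_N$. ∎

### A.2 Proof of Theorem 2

For (b), apply Lemma 1 in $L^2$ to $v_i=K(x_i,\cdot)$. The Gram matrix is $\mathbf K_n^{(2)}$, and $\|v_i\|^2\le\lambda_1R^2$.

For (a), the conditions $h\le1$ and $h(0)=0$ give $I-h(\widehat T)\succeq Q$. Therefore

$$
\|u\|\,\|f^*-\widehat f\|\ge\langle u,f^*-\widehat f\rangle=\big\langle f^*,(I-h(\widehat T))f^*\big\rangle_{\mathcal H}\ge\|Qf^*\|^2_{\mathcal H}.
$$

The last term is the squared distance in $\mathcal H$ from $f^*$ to the span of the $K(x_i,\cdot)$. By Lemma 1 in $\mathcal H$, its mean is at least $\|f^*\|_{\mathcal H}^2\,\mathbb E\widehat\eta_{2N}/(4R^2)$. Square and apply Jensen's inequality. ∎

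### A.3 Proof of Theorem 3

It suffices to combine Theorem 2 with the next lemma, taking $w_l=\lambda_l$, $q=\nu$ for the first claim and $w_l=\lambda_l^2$, $q=2\nu>2$ for the second.

**Lemma 2.** *Assume the lower bound in (3). Let $w_l\asymp l^{-q}$ be nonincreasing, with $q>1$, and let $\mathbf G_n=\big(\sum_lw_l\phi_l(x_i)\phi_l(x_j)\big)_{i,j\le n}$. For large $n$, with probability at least $1/2$,*

$$
\operatorname{Tr}\mathbf G_n^{-1}\le C\begin{cases}n^q,&q<2,\\ n^2\log n,&q=2,\\ n^{2q-2},&q>2.\end{cases}
$$

*Proof.* Define $\sigma_i$ as in Lemma 1 for the vectors $(\sqrt{w_l}\,\phi_l(x_i))_l$. For $m\ge n$, let $\boldsymbol\phi(x)=(\phi_l(x))_{l\le m}$, and let $\Pi$ be the projection onto the span of $\boldsymbol\phi(x_j)$, $j\ne i$. Discarding the coordinates $l>m$ gives

$$
\sigma_i^2\ge w_m\,|(I-\Pi)\boldsymbol\phi(x_i)|^2\ge w_m\big(b_1m-|\Pi\boldsymbol\phi(x_i)|^2\big).
$$

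Since $\Pi$ is independent of $x_i$ and $\mathbb E\boldsymbol\phi\boldsymbol\phi^T=I$, we have $\mathbb E|\Pi\boldsymbol\phi(x_i)|^2\le n$. Markov's inequality yields

$$
\mathbb P\big(\sigma_i^{-2}>C_0m^{q-1}\big)\le\frac{2n}{b_1m}. \tag{6}
$$

Let $m$ run through $n,2n,4n,\dots$ up to the first value $m_*\ge8n^2/b_1$. By (6), with probability at least $3/4$ all $\sigma_i^{-2}$ are at most $C_0m_*^{q-1}$. Also by (6),

$$
\mathbb E\sum_i\min\big(\sigma_i^{-2},C_0m_*^{q-1}\big)\le Cn^2\sum_m m^{q-2}.
$$

This dyadic sum has the order stated in the lemma. A second use of Markov's inequality finishes the proof. ∎

### A.4 Two standard facts

**The exponent $2\nu$ is always attainable.** We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le\rho$ and $\sum_i\mathbb EX_i^2\preceq V$. Put $v=\|V\|$. Then for $t\ge\sqrt v+\rho/3$,

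$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>t\Big)\le\frac{4\operatorname{Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+\rho t/3}\Big).
$$

The bound extends to trace-class operators by finite-dimensional approximation.

Let $K$ be regular and $\eta=(\log^2N/N)^\nu$. By (3) and summation by parts, $\xi_i=(T+\eta)^{-1/2}K(x_i,\cdot)$ satisfies $\|\xi_i\|_{\mathcal H}^2\le\rho N$ with $\rho=C/\log^2N$. Take $X_i=(\mathbb E\,\xi_i\otimes\xi_i-\xi_i\otimes\xi_i)/N$, $V=\rho T(T+\eta)^{-1}$ and $t=1/2$. Outside an event of probability $Ce^{-c\log^2N}$ we obtain

$$
T\preceq2(\widehat T+\eta). \tag{7}
$$

For $f^*=Tu$, the KRR residual has $L^2$ norm at most $\|T^{1/2}\eta(\widehat T+\eta)^{-1}T^{1/2}\|\,\|u\|$. This is at most $2\eta\|u\|$ under (7), and at most $\lambda_1\|u\|$ always. Hence $\theta_\le(K)\ge2\nu$.

**A criterion for (3).** Put

$$
\mathcal N_\eta(x)=\sum_l\frac{\lambda_l\phi_l(x)^2}{\lambda_l+\eta}=\sup_{g\ne0}\frac{g(x)^2}{\|g\|^2+\eta\|g\|_{\mathcal H}^2}.
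$$

For the Sobolev kernels of Section 2, bump functions and the Gagliardo–Nirenberg inequality give $\mathcal N_\eta(x)\asymp\eta^{-1/\nu}$ uniformly in $x$. This estimate implies (3). The upper bound follows from $\sum_{l\le m}\phi_l^2\le2\mathcal N_{\lambda_m}$. The terms $l>Am$ then contribute at most $CA^{1-\nu}m$ to $\mathcal N_{\lambda_m}$, and taking $A$ large gives the lower bound.

## B Proof of Proposition 1

A *cell of depth $k$* is a set on which $z_{\le k}$ is fixed. The $k$-th term of $K_{\rm tree}$ is $2^{-\nu k}$ times the kernel of conditional expectation given $z_{\le k}$. So the products of the $z_i$ are eigenfunctions, and a product whose largest index is $k$ has eigenvalue $\asymp2^{-\nu k}$. The kernel $K_{\rm pair}$ has the additional eigenfunction $s$. Both kernels are therefore regular.

**Part (a).** Let $f^*=Tu\ne0$ and choose $k$ with $N\le2^k<2N$. Put $\bar u=\mathbb E[u\mid z_{\le k}]$. Let $g$ equal $\bar u$ on the cells of depth $k$ that contain no input, and $0$ elsewhere.

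The function $w=T^{-1}g$ satisfies $\|w\|\le CN^\nu\|g\|$ and $\langle w,f^*\rangle=\|g\|^2$. It is orthogonal in $L^2$ to every $K_{\rm tree}(x_i,\cdot)$, because $g(x_i)=0$. Thus every kernel expansion obeys $\|\widehat f-f^*\|^2\ge cN^{-2\nu}\|g\|^2$. Finally, $\mathbb E\|g\|^2=(1-2^{-k})^N\|\bar u\|^2$ is bounded away from zero for large $N$.

**The closest pair.** Let $D$ be the largest depth of a cell containing two inputs with opposite signs $s$. The event that all signs agree has probability $2^{1-N}$. On it we set $D=0$, and the errors below are bounded.

Suppose that $2^J\ge N$. Except with probability $Ce^{-cN}$, the first half of the sample takes at least $N/8$ distinct values of $(z_{\le J},s)$, since each point gives a new value with conditional probability at least $3/4$. Each point of the second half then matches one of these values in $z_{\le J}$, with the opposite sign, with probability at least $N2^{-J}/16$. Hence

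$$
\mathbb P(D<J)\le e^{-cN^22^{-J}}+Ce^{-cN},\qquad\text{and so}\qquad \mathbb E\,2^{-qD}\le C_qN^{-2q}\quad(q>0). \tag{8}
$$

**Part (b).** Let $x=(z,s)$ and $x'=(z',-s)$ be inputs realizing $D$. The function $\frac s2\big(K_{\rm pair}(x,\cdot)-K_{\rm pair}(x',\cdot)\big)$ differs from $f^*$ by $\frac s2\big(K_{\rm tree}(z,\cdot)-K_{\rm tree}(z',\cdot)\big)$. The norm of this difference is at most $\sum_{k>D}2^{(1-\nu)k}2^{-k/2}$. By (8), its mean square is $O(N^{-(4\nu-2)})$.

For interpolation, put $Z=\mathbf y^T\mathbf K_{\rm tree}^{-1}\mathbf y$, and let $g$ be the $K_{\rm tree}$-interpolant of the labels $y_i=\pm1$. The Sherman–Morrison formula gives

$$
f^*-\widehat f=\frac{f^*-g}{1+Z}.
$$

We claim that $|g|\le1$. View the cells as the vertices of a binary tree, and attach an extra vertex with value $0$ above the root. The squared RKHS norm of a function is the least energy of a vertex function with those boundary values, where an increment $\Delta$ on an edge entering depth $k$ costs $2^{(\nu-1)k}\Delta^2$. Clipping to $[-1,1]$ preserves the labels and does not increase the energy. Uniqueness of the minimum-norm interpolant proves the claim.

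Let $\mathbf v$ be the difference of the coordinate vectors of $x$ and $x'$. Then

$$
Z\ge\frac{(\mathbf v^T\mathbf y)^2}{\mathbf v^T\mathbf K_{\rm tree}\mathbf v}\ge c\,2^{(\nu-1)D}.
$$

By (8), the interpolation error is $O(N^{-(4\nu-4)})$. ∎

**The Circle variant.** For $\nu<3$, two sections of the Circle kernel at distance $t$ differ by $O(t^{\nu-1})$ in squared RKHS norm. Applying (8) to the binary digits of $z/2\pi$ gives $\mathbb E\|Qf^*\|_{\mathcal H}^2=O(N^{-(2\nu-2)})$. Under (7) we have $\|Qf^*\|^2\le2\eta\|Qf^*\|^2_{\mathcal H}$. This yields the rate $N^{-(3\nu-2)+o(1)}$ stated in Section 4.1.

## C Proof of Theorem 4

In this section $A\lesssim B$ means $A\le N^{o(1)}B$, uniformly in the modes, blocks, depths and amplitudes involved. An event is *negligible* if its probability is $O(e^{-c\log^2N})$. We write $\mathbf K_k$ for the $N\times N$ matrix of the level kernel $K_k$, and $\mathbf K_{\ge k}$ for the sum over levels $k,k+1,\dots$.

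### C.1 Reduction to single modes

Translating all inputs by $g$ preserves their law and the matrix $\mathbf K$. It translates the residual of the target $\phi_l$ and multiplies it by $\phi_l(g)$. Averaging over $g$ removes the cross terms between different modes. Therefore

$$
L_N[h]=\frac12\sum_l\frac{c_l^2}{\lambda_l^2}\,\mathbb E\|r_l\|^2,\qquad r_l=p(\widehat T)(\lambda_l\phi_l),\qquad p=1-h. \tag{9}
$$

Here $c_l^2/\lambda_l^2\le Cl^{2\nu-\kappa-1}$. Since $\lambda_l\phi_l$ is the image under $T^{1/2}$ of a unit vector of $\mathcal H$,

$$
\|r_l\|\le\|T^{1/2}p(\widehat T)T^{1/2}\|. \tag{10}
$$

All profiles below are bounded by a power of $N$. By (10), negligible events can be ignored in (9).

### C.2 Structure of the sample

*Block* $j$ consists of the levels $j^2\le k<k_j$, where $k_j=(j+1)^2$. Its features depend only on $s_j$ and $z_{\le k_j}$. Let $n_j\le2^{k_j}$ be their number, $\Phi_j$ the $N\times n_j$ matrix of their values, and $\Lambda_j$ the diagonal matrix of their eigenvalues. Put

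$$
\mathbf K'=\mathbf K-\Phi_j\Lambda_j\Phi_j^T .
$$

This matrix does not depend on the signs $s_j$ of the inputs.

Fix a depth $J$ with $N\le2^{J-1}\le N^2$, and set

$$
m=\tfrac1{50}N^22^{-J-j(J)},\qquad \tau=2\tau_J+\sum_{k>J}\tau_k\asymp2^{(1-\nu)J}.
$$

We use three definitions.

- Block $j$ is *resolved* if $2^{k_j}\log^2N\le m$. Its levels then lie below $J-1$.
- An input is *isolated* if it is alone in its cell of depth $J-1$.
- Two inputs are *$j$-twins* if they are the only inputs in a cell of depth $J$, they differ in $z_{J+1}$ and in $s_j$, and they agree in every other $s_{j'}$ with $j'\le j(J)$.

Let $P_j$ be the projection in $\mathbb R^N$ onto the span of the vectors $\mathbf v=\mathbf e_i-\mathbf e_{i'}$, taken over all $j$-twins $i,i'$. For a resolved block, (4) shows that each such vector satisfies

$$
\mathbf K_k\mathbf v=0\ \ (k<J,\ j(k)\ne j),\qquad \mathbf K_J\mathbf v=2\tau_J\mathbf v,\qquad \mathbf K_k\mathbf v=\tau_k\mathbf v\ \ (k>J).
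$$

Consequently,

$$
\mathbf K'P_j=\mathbf K_{\ge J}P_j=\tau P_j. \tag{11}
$$

**Lemma 3.** *Outside a negligible event that does not depend on $(a_k)$, the following hold for all admissible $J$.*

*(i) $\Phi_j^TP_j\Phi_j\succeq mI$ for every resolved block.*

*(ii) $\|\mathbf K_{\ge J}\|\lesssim\tau$.*

*(iii) Every real or complex $g\in\mathcal H$ satisfies*

$$
\|g\|^2\lesssim\frac1N\sum_{i\ \mathrm{isolated}}|g(x_i)|^2+N^{-\nu}\|g\|_{\mathcal H}^2 .
$$

*In particular, $T\lesssim\widehat T+N^{-\nu}$ as quadratic forms.*

*Proof.* Replace the sample size by a Poisson variable of mean $N$. It equals $N$ with probability at least $c/\sqrt N$, so negligible events remain negligible after conditioning on this value. Distinct cells of a given depth are now independent. There are $O(\log N)$ admissible depths, so we may fix $J$.

(i) Put $\mu=N2^{-J}\le1$. A cell of depth $J$ contains $j$-twins with probability $e^{-\mu}\mu^22^{-j(J)-3}$. The number of twin pairs in a cell of depth $k_j$ is thus binomial, with mean at least $2m2^{-k_j}\ge2\log^2N$. By Chernoff's inequality, outside a negligible event every such cell contains at least $m2^{-k_j}$ pairs.

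A pair contributes $2\mathbf w\mathbf w^T$ to $\Phi_j^TP_j\Phi_j$, where $\mathbf w$ is the block's feature vector at either twin. The matrix $\mathbf w\mathbf w^T$ depends only on the cell of depth $k_j$. Its sum over all these cells is $2^{k_j}I$, which proves (i).

(ii) Choose $k_*$ with $2^{k_*}\asymp N/\log^2N$. Outside a negligible event, each cell of depth $k_*$ contains $O(\log^2N)$ inputs. For $k\ge k_*$, the matrix $\mathbf K_k$ is block diagonal over these cells, with entries at most $\tau_k$ in modulus. Hence $\|\mathbf K_{\ge J}\|\lesssim\tau$ and $\|\mathbf K_{\ge k_*}\|\lesssim N^{1-\nu}$.

(iii) We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). If independent positive semidefinite $d\times d$ matrices have norms at most $\rho$ and their sum has mean $MI$, then the sum is $\succeq MI/2$ except with probability $de^{-M/(8\rho)}$.

Let $\boldsymbol\phi$ be the vector of features of levels below $k_*$. The matrix $\sum_{i\ \mathrm{isolated}}\boldsymbol\phi(x_i)\boldsymbol\phi(x_i)^T$ is a sum of independent contributions of the cells of depth $J-1$. Each has norm at most $2^{k_*}$, and the total mean is $Ne^{-2\mu}I\succeq(N/e)I$. So the sum is $\succeq(N/6)I$ outside a negligible event.

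Split $g=g'+g''$ into the levels below $k_*$ and the rest. Then

$$
\|g'\|^2\le\frac6N\sum_{i\ \mathrm{isolated}}|g'(x_i)|^2,\qquad \|g''\|^2\lesssim N^{-\nu}\|g\|_{\mathcal H}^2,\qquad \sum_i|g''(x_i)|^2\le\|\mathbf K_{\ge k_*}\|\,\|g\|_{\mathcal H}^2 .
$$

Substituting $g'=g-g''$ in the first sum gives (iii). ∎

We work on the event of Lemma 3 from now on.

### C.3 Negative ridge

Let $\zeta=\tau+\mathrm i\varepsilon$ with $0<\varepsilon\le C\tau$, and consider the complex weights $\boldsymbol\alpha=(\mathbf K-\zeta)^{-1}\mathbf y$. Their real part is the algorithm (5) with $\eta=\tau/N$ and $\delta=\varepsilon/N$. Taking real parts does not increase the error, so we bound the complex residuals. Their profile is $p(\lambda)=\zeta/(\zeta-N\lambda)$.

**A bound for every mode.** Treating $N\lambda\le2\tau$ and $N\lambda>2\tau$ separately, and using $\tau\le CN^{1-\nu}$, we find $(\lambda+N^{-\nu})|p(\lambda)|\le CN^{-\nu}\tau/\varepsilon$. By (10) and Lemma 3(iii),

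$$
\|r_l\|^2\lesssim N^{-2\nu}(\tau/\varepsilon)^2. \tag{12}
$$

**The weights for a resolved mode.** Let $l$ belong to a resolved block $j$, so that the labels of $\lambda_l\phi_l$ are $\mathbf y=\Phi_j\Lambda_j\mathbf e_l$. Put

$$
\mathbf R=(\mathbf K'-\zeta)^{-1},\qquad \mathbf B=\Lambda_j^{-1}+\Phi_j^T\mathbf R\Phi_j .
$$

For any complex vector $\mathbf b$, (11) and Lemma 3(i) give

$$
\operatorname{Im}(\mathbf b^*\mathbf B\mathbf b)=\varepsilon|\mathbf R\Phi_j\mathbf b|^2\ge\frac{|P_j\Phi_j\mathbf b|^2}{\varepsilon}\ge\frac m\varepsilon|\mathbf b|^2. \tag{13}
$$

Thus $\mathbf B$ is invertible and $\|\mathbf B^{-1}\|\le\varepsilon/m$.

Take $\mathbf b=\mathbf B^{-1}\mathbf e_l$. Then $(\mathbf K-\zeta)\mathbf R\Phi_j\mathbf b=\Phi_j\Lambda_j\mathbf B\mathbf b=\mathbf y$, so $\boldsymbol\alpha=\mathbf R\Phi_j\mathbf b$. The coefficients of $r_l$ in block $j$ are $\Lambda_j(\mathbf e_l-\Phi_j^T\boldsymbol\alpha)=\mathbf b$. The equality in (13) reads $\varepsilon|\boldsymbol\alpha|^2=\operatorname{Im}(\mathbf b^*\mathbf e_l)$. Hence

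$$
|\mathbf b|\le\varepsilon/m,\qquad|\boldsymbol\alpha|^2\le1/m .
$$

**The residual of a resolved mode.** Split $r_l=r_<+r_\ge$ into the levels below $J$ and the rest. By Lemma 3(ii),

$$
\|r_\ge\|^2\le2^{1-\nu J}\boldsymbol\alpha^*\mathbf K_{\ge J}\boldsymbol\alpha\lesssim2^{(1-2\nu)J}/m .
$$

Let $\mathbf A_j=\mathbf K'-\mathbf K_{\ge J}$ be the sum of the levels below $J$ outside block $j$, and put $E_l=\boldsymbol\alpha^*\mathbf A_j\boldsymbol\alpha$. Then

$$
\|r_<\|_{\mathcal H}^2=\mathbf b^*\Lambda_j^{-1}\mathbf b+E_l\le N^\nu|\mathbf b|^2+E_l .
$$

On the sample, $r_l(x_i)=-\zeta\alpha_i$. At an isolated input, $r_\ge(x_i)=-\alpha_i\sum_{k\ge J}\tau_k$, so $|r_<(x_i)|\le C\tau|\alpha_i|$. Moreover, level $J-1$ is part of $\mathbf A_j$, and therefore

$$
\tau_{J-1}\sum_{i\ \mathrm{isolated}}|\alpha_i|^2\le\boldsymbol\alpha^*\mathbf K_{J-1}\boldsymbol\alpha\le E_l .
$$

It follows that $\sum_{i\ \mathrm{isolated}}|r_<(x_i)|^2\le C\tau E_l\le CN^{1-\nu}E_l$. Applying Lemma 3(iii) to $r_<$, we obtain

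$$
\|r_l\|^2\lesssim\frac{2^{(1-2\nu)J}}m+\frac{\varepsilon^2}{m^2}+N^{-\nu}E_l. \tag{14}
$$

**Averaging over the block.** The term $E_l$ measures the contribution of other eigenvectors of $\mathbf K'$ whose eigenvalues happen to lie near $\tau$. On the event of Lemma 3,

$$
\sum_{l\in\text{block }j}E_l=\|\mathbf A_j^{1/2}\mathbf R\Phi_j\mathbf B^{-1}\|_F^2\le\frac{\varepsilon^2}{m^2}\|\mathbf A_j^{1/2}\mathbf R\Phi_j\|_F^2 .
$$

We bound the mean of the right side without restricting to that event. The matrices $\mathbf A_j$ and $\mathbf R$ do not depend on the signs $s_j$, and averaging over those signs turns $\Phi_j\Phi_j^T$ into $n_jI$. So the mean of the right side equals

$$
\frac{\varepsilon n_j}{m^2}X_j,\qquad X_j=\mathbb E\operatorname{Tr}\Big[\mathbf A_j\,\frac{\varepsilon}{(\mathbf K'-\tau)^2+\varepsilon^2}\Big]. \tag{15}
$$

**Averaging over the amplitudes.** We control $X_j$ by the spectral averaging argument of Wegner (1981). Let $J$ and $\varepsilon$ depend on $N$ but not on $(a_k)$. For a level $k<J$ outside block $j$, the number $\tau$ does not depend on $a_k$, and $\partial\mathbf K'/\partial a_k=\mathbf K_k/a_k$. Hence

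$$
\operatorname{Tr}\Big[\mathbf K_k\frac{\varepsilon}{(\mathbf K'-\tau)^2+\varepsilon^2}\Big]=a_k\frac{\partial}{\partial a_k}\operatorname{Tr}\arctan\frac{\mathbf K'-\tau}{\varepsilon}.
$$

The derivative is nonnegative, so the integral of this expression over $a_k\in[1,2]$ is at most $2\pi N$.

Let $X^{(N)}$ be the sum of $X_j$ over the resolved blocks. Its mean over $(a_k)$ is at most $CN\log^2N$. Markov's inequality now gives two conclusions for almost every $(a_k)$.

- The expected fraction of $N\in[2^n,2^{n+1})$ with $X^{(N)}>N\log^4N$ is $O(n^{-2})$. These fractions are summable almost surely, so $X^{(N)}\lesssim N$ outside a set of density zero.
- The probabilities that $X^{(N)}>N^2\log^4N$ are summable in $N$. By the Borel–Cantelli lemma, $X^{(N)}\lesssim N^2$ for all large $N$.

Write both conclusions as $X^{(N)}\lesssim N^{1+\omega}$, with $\omega=0$ and $\omega=1$ respectively.

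**Choice of parameters.** Set

$$
\beta=\frac{\kappa-2\nu-2\omega}{\kappa+2\nu}\in(0,1),\qquad w=N^\beta,\qquad 2^J\asymp Nw,\qquad\varepsilon=N^{1-\nu-\omega}w^{-2\nu}.
$$

Then $m=N^{1+o(1)}/w$ and $\tau/\varepsilon\asymp N^\omega w^{\nu+1}$. By (14) and (15), each resolved block satisfies

$$
\frac1{n_j}\sum_{l\in\text{block }j}\mathbb E\|r_l\|^2\lesssim\frac{(Nw)^{1-2\nu}}m+\frac{\varepsilon^2}{m^2}+\frac{\varepsilon N^{1+\omega-\nu}}{m^2}\lesssim N^{-2\nu}w^{2-2\nu}.
$$

In block $j$ we have $c_l^2/\lambda_l^2\le C2^{-j^2}$. Resolved blocks have $j\le\sqrt{\log_2N}$, so $n_j2^{-j^2}\le2^{2j+1}\lesssim1$. Together they contribute $\lesssim N^{-2\nu}w^{2-2\nu}$ to (9).

All remaining modes have $l\gtrsim N/w$. By (12), they contribute

$$
\lesssim N^{-2\nu}\,N^{2\omega}w^{2\nu+2}\,(w/N)^{\kappa-2\nu}=N^{-2\nu}w^{2-2\nu},
$$

where the equality is the definition of $\beta$. This proves part (a).

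### C.4 Interpolation

Now let $\nu>2$ and $p(\widehat T)=Q$. Lemma 3(iii) gives $\|T^{1/2}Q\|^2\lesssim N^{-\nu}$. By (10), $\|r_l\|^2\lesssim N^{-2\nu}$ for every $l$.

If the block of $l$ is not resolved at any admissible depth, then $l\gtrsim N$. Otherwise, let $j$ be its block and take the largest admissible $J$ that resolves it. Increasing $J$ by one reduces $m$ by a factor of at most $4$, and no block is resolved at the last admissible depth. Thus $m=lN^{o(1)}$ and $2^J=N^{2+o(1)}/l$.

Let $g\in\mathcal H$ vanish on the sample. Let $\mathbf g_j$ be its coefficient vector in block $j$, and $\mathbf g_\ge$ the vector of sample values of its levels $k\ge J$. All other levels take equal values on $j$-twins, so $P_j\Phi_j\mathbf g_j=-P_j\mathbf g_\ge$. By Lemma 3(i) and (11),

$$
m|\mathbf g_j|^2\le|P_j\mathbf g_\ge|^2\le\|P_j\mathbf K_{\ge J}P_j\|\,\|g\|_{\mathcal H}^2=\tau\|g\|_{\mathcal H}^2 .
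$$

The inner product $\langle g,\lambda_l\phi_l\rangle_{\mathcal H}$ is an entry of $\mathbf g_j$. Taking the supremum over such $g$ of unit norm gives

$$
\|r_l\|_{\mathcal H}^2\le\tau/m\lesssim N^{-\nu}(l/N)^{\nu-2}.
$$

Since $r_l=Qr_l$, we conclude that $\|r_l\|^2\lesssim N^{-2\nu}\min(1,l/N)^{\nu-2}$ for all $l$. Summing in (9) gives $L_N\lesssim N^{-\min(\kappa,3\nu-2)}$, which is part (b). ∎

## D Proof of Proposition 2

Let $P_{ll'}$ be the matrix of the projection $I-Q$ in the orthonormal basis $\sqrt{\lambda_l}\phi_l$ of $\mathcal H$. The interpolant of $\phi_l$ is

$$
\psi_l=\sum_{l'}\sqrt{\lambda_{l'}/\lambda_l}\,P_{ll'}\,\phi_{l'} .
$$

The sign-averaged error of the constant profile $h=t$ is $F(t)=\frac12\sum_lc_l^2\|\phi_l-t\psi_l\|^2$. Put $q_l=c_l^2/\lambda_l=l^{\nu-1-\kappa}$. Using $P_{ll}=\sum_{l'}P_{ll'}^2$, we get

$$
F'(1)=\sum_{l,l'}q_l(\lambda_{l'}-\lambda_l)P_{ll'}^2=-\sum_{l<l'}(q_l-q_{l'})(\lambda_l-\lambda_{l'})P_{ll'}^2 .
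$$

The sums converge absolutely, because $\sum_lq_lP_{ll}\le\|\mathbf K^{-1}\|\sum_{i,l}c_l^2\phi_l(x_i)^2<\infty$.

The matrix $P$ is not diagonal: it has finite rank, while its range contains $K(x_1,\cdot)$, which has infinitely many nonzero coordinates. If $\kappa>\nu-1$, then $q_l$ is strictly decreasing and $F'(1)<0$. If $\kappa<\nu-1$, then $q_l$ is strictly increasing and $F'(1)>0$.

If $\kappa=\nu-1$, the random target has covariance function $K$. At each $x$, the interpolant $\mathbf k(x)^T\mathbf K^{-1}\mathbf y$ is then the best predictor of $f^*(x)$ that is linear in $\mathbf y$. Every spectral algorithm is such a predictor. ∎
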